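\documentclass[11pt,a4paper,oneside]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sech}{sech}
\def\CER{\mathrm{CER}}
\allowdisplaybreaks

\title{Sharp thresholds for empirical Bayes inference\\ on multiple network data with informative priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n\ge2$ networks drawn from a centered Erd\H{o}s--R\'enyi distribution, \citet{BCN26} characterize existence and uniqueness of the empirical Bayes estimate of the dispersion when the prior on the central graph is uniform. We extend their characterization to informative priors and determine how large the prior sample size $n_0$ may be. For arbitrary prior locations, the characterization holds for all data if and only if $n_0\le1/2$ when $n$ is odd, and $n_0\le3/2$ when $n$ is even. Above these values the marginal likelihood can have two global maximizers, or any number of local ones. For priors built from $n_0$ historical networks we give an exact criterion, with threshold close to $2\sqrt n$. For priors centered at one graph the threshold is asymptotic to $c_*\sqrt n$, with an explicit constant $c_*\approx4.77$.
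\end{abstract}

\noindent\emph{Keywords:} Centered Erd\H{o}s--R\'enyi distribution, empirical Bayes, marginal likelihood, multiple network data, unimodality

\section{Introduction}
When several networks are recorded on one set of nodes, a basic task is to estimate a representative graph and the variability around it. The centered Erd\H{o}s--R\'enyi (CER) distribution \citep{Lun21} describes them by a location $C$ and a dispersion $\alpha$, and it is a building block of models for heterogeneous populations \citep{BLN25}. \citet{BCN26} introduce a conjugate prior for $C$, indexed by a weighted graph $W$ and a prior sample size $n_0$, and estimate $\alpha$ by maximizing the marginal likelihood. Their Proposition~10 gives a necessary and sufficient condition on the data for this empirical Bayes (EB) estimate to exist and be unique. It covers a single prior, the uniform one. For the other members of the family they assume existence and do not address uniqueness, and we know of no other result on the question. Informative priors matter here, since elicitation from historical networks was one of the motivations of \citet{Lun21}.

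We contribute in two ways. First, we prove that the condition of \citet{BCN26}, suitably extended, is valid for a large set of informative priors. Second, we find the boundary of its validity for arbitrary priors, for priors based on historical networks, and for priors centered at one graph. The first two boundaries are exact for every $n\geq2$, and the third is asymptotically sharp.

The proof of \citet{BCN26} shows that the log-likelihood is concave in $(1-2\alpha)^2$. That argument does not carry over, because the normalizing constant of an informative prior depends on $\alpha$. We instead control the second derivative at stationary points, a classical route to uniqueness \citep{MSS81}. Related results for other models include the unimodality of the compound multinomial likelihood \citep{LR77} and the unbounded number of critical points of Gaussian mixture likelihoods \citep{ADS16}. All proofs are in the appendices.

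\section{Modeling tools and properties}
Graphs are simple and undirected on $N$ labeled nodes, $M=\binom N2$, and $A_G$ is the adjacency matrix of $G$. Throughout, $n\ge2$.

\subsection{The model and its marginal likelihood}
A $\CER(C,\alpha)$ graph, with $\alpha\in(0,1/2)$, is obtained from $C$ by flipping each entry $A_C[ij]$, $i<j$, independently with probability $\alpha$. Fix $n_0>0$ and a weighted graph $W$ with $A_W[ij]\in[0,1]$, and put $r_{ij}=n_0(1-2A_W[ij])$. In the model of \citet{BCN26}, the observations $G_1,\dots,G_n$ are independent $\CER(C,\alpha)$ given $(C,\alpha)$. Given $\alpha$, the entries of $A_C$ are independent, with
\[
\Pr(A_C[ij]=1\mid\alpha)=\frac{\alpha^{r_{ij}}}{\alpha^{r_{ij}}+(1-\alpha)^{r_{ij}}}.
\]
Let $s_{ij}=\sum_{\ell=1}^nA_{G_\ell}[ij]$. Summing over $C$ gives the marginal likelihood \citep[equation~(8)]{BCN26}
\[
L(\alpha)=\prod_{i<j}\frac{\alpha^{s_{ij}}(1-\alpha)^{n-s_{ij}+r_{ij}}+\alpha^{n-s_{ij}+r_{ij}}(1-\alpha)^{s_{ij}}}{\alpha^{r_{ij}}+(1-\alpha)^{r_{ij}}}.
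\]
Define $\theta>0$ by $\tanh\theta=1-2\alpha$, so that $\alpha=e^{-\theta}/(2\cosh\theta)$ and $1-\alpha=e^{\theta}/(2\cosh\theta)$. Then
\begin{equation}\label{eq:L}
L(\alpha)=2^{-nM}\prod_{i<j}\frac{\cosh(d_{ij}\theta)}{\cosh(u_{ij}\theta)\cosh^n\theta},
\qquad u_{ij}=|r_{ij}|,\quad d_{ij}=|n-2s_{ij}+r_{ij}|.
\end{equation}
The numbers $u_{ij}$ and $d_{ij}$ measure how strongly the prior and the posterior favor one state of the pair $i<j$. Set
\[
K=\frac12\sum_{i<j}(n+u_{ij}-d_{ij})\ge0,\qquad
D=\frac12\sum_{i<j}\{d_{ij}(d_{ij}-1)-u_{ij}(u_{ij}-1)\}.
\]

\subsection{Regular marginal likelihoods}
\begin{definition}
The function $L$ is \emph{regular} if it has no stationary point in $(0,1/2)$ unless $0<K<D$, in which case it has exactly one, and this point is its unique maximizer. It has a \emph{valley} if $L(\alpha_2)<\min\{L(\alpha_1),L(\alpha_3)\}$ for some $0<\alpha_1<\alpha_2<\alpha_3<1/2$.
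\end{definition}
\noindent A function with a valley is not regular. Under the uniform prior, $A_W[ij]\equiv1/2$, all the $u_{ij}$ vanish and $K$ and $D$ are the statistics of \citet{BCN26}. Their Proposition~10 and its proof show that $L$ is regular for all data in this case.

Let $y_*\in(1.199,1.2)$ solve $y\tanh y=1$. The function $q(y)=y^2\sech^2y$ increases on $[0,y_*]$ and decreases on $[y_*,\infty)$, with maximum $q_*=y_*^2-1<0.44$. Consider two conditions:
\begin{itemize}
\item[(C1)] $u_{ij}^2\le4n-2$ for all $i<j$;
\item[(C2)] either no $u_{ij}$ lies in $(0,1/2)$, or every pair has $d_{ij}\ge1/2$ or $d_{ij}=u_{ij}$.
\end{itemize}

\begin{proposition}\label{prop:general}
If \textup{(C1)} and \textup{(C2)} hold, then $L$ is regular. Under \textup{(C1)} alone, $L$ has at most one stationary point with $1-2\alpha\le1/y_*$. Under \textup{(C2)} alone, it has at most one with $1-2\alpha\ge n^{-1/2}$.
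\end{proposition}
\noindent The uniform prior satisfies both conditions, so Proposition~\ref{prop:general} contains the result of \citet{BCN26}. It also separates two sources of multimodality. A strong prior can create extra modes near $\alpha=1/2$. Extra modes at small $\alpha$ need a pair on which the prior is weak but not neutral, together with a pair on which prior and data nearly cancel.

\section{Empirical Bayes under informative priors}
In this section, ``for all data'' means for every $N$ and every $G_1,\dots,G_n$. The first result places no restriction on $W$.

\begin{proposition}[Arbitrary priors]\label{prop:arbitrary}
Let $\kappa_n=1/2$ if $n$ is odd and $\kappa_n=3/2$ if $n$ is even.

\noindent\textup{(a)} If $n_0\le\kappa_n$, then $L$ is regular for every $W$ and all data.

\noindent\textup{(b)} If $n_0>\kappa_n$, then for some $N$, $W$ and data, $L$ has two distinct global maximizers in $(0,1/2)$. Moreover, for each $k\geq1$, there are $N$, $W$ and data for which $L$ has at least $k$ local maximizers in $(0,1/2)$.
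\end{proposition}
\noindent Thus the EB estimate is unique whenever it exists, for every $W$ and all data, if and only if $n_0\le\kappa_n$. This threshold depends on the parity of $n$ and does not grow with $n$.

Much more prior information is allowed when it comes from earlier observations. Call a prior \emph{historical} if $n_0$ is an integer and $A_W$ is the average of the adjacency matrices of $n_0$ graphs. Such a prior is the conditional distribution of $C$, given $\alpha$ and those graphs, under the uniform prior.

\begin{proposition}[Historical priors]\label{prop:historical}
Let $n_0$ be a positive integer, with $u_0=0$ if $n_0$ is even and $u_0=1$ if $n_0$ is odd. Consider the condition
\begin{equation}\label{eq:crit}
(d^2-u_0)(n_0^2-d^2)\le n\,(n_0^2+u_0-1)
\quad\text{for all integers $d\ge0$ with $d\equiv n+n_0\!\!\pmod2$}.
\end{equation}
\textup{(a)} If \eqref{eq:crit} holds, then $L$ is regular for every historical prior of size $n_0$ and all data.

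\noindent\textup{(b)} If \eqref{eq:crit} fails, then for some historical prior of size $n_0$ and some data, $L$ has a valley and attains its maximum in $(0,1/2)$ although $D<K$.

\noindent\textup{(c)} Condition \eqref{eq:crit} holds if $n_0^2\le4n-2$ and fails if $n_0^2\ge4n+10$.
\end{proposition}

The last class consists of priors for which $u_{ij}$ is the same on all pairs. It includes the case of a binary $W$, where the prior is a CER distribution centered at $W$ and $u_{ij}=n_0$; the base measure of \citet{BLN25} has this form with $n_0=1$. It also includes the Erd\H{o}s--R\'enyi priors, for which $A_W[ij]$ is constant. Define
\[
c_*=\inf_{y>y_*}\frac{y}{\sqrt{q_*-q(y)}}\approx4.774.
\]

\begin{proposition}[Priors of constant strength]\label{prop:constant}
\textup{(a)} If $u_{ij}=u$ for all $i<j$ and $u\le c_*\sqrt{n-1}$, then $L$ is regular for all data.

\noindent\textup{(b)} For each $c>c_*$ there is $n_c$ such that, whenever $n\ge n_c$ and $n_0\ge c\sqrt n$, $L$ has a valley for some binary $W$ and some data.
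\end{proposition}

The positive results extend to the fully Bayesian model, in which $\alpha$ has a $\mathrm{Beta}(a,b)$ prior truncated to $(0,1/2)$.

\begin{corollary}\label{cor:post}
Assume \textup{(C1)} and \textup{(C2)}, or the hypotheses of part \textup{(a)} of one of Propositions~\ref{prop:arbitrary}--\ref{prop:constant}. If $a=b\ge1$, the marginal posterior density of $\alpha$ has no valley. If $a=b>1$, it has a mode in $(0,1/2)$ if and only if $D-K>a-1$, and the mode is then unique.
\end{corollary}

\begin{remark}
The negative results concern the worst case over the data, and the networks used to prove them can be very large. Ties between global maximizers are established only in Proposition~\ref{prop:arbitrary}; the other two thresholds are sharp for unimodality. We do not determine the exact threshold for priors of constant strength at a fixed $n$.
\end{remark}

\section{Numerical illustration}
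Table~\ref{tab} evaluates the thresholds at the sample sizes used in the simulations of \citet{BCN26}. The column for historical priors follows from Proposition~\ref{prop:historical}(c), together with the failure of \eqref{eq:crit} at $(n,n_0,d)=(10,7,5)$ and $(100,20,14)$.

\begin{table}[h]
\centering
\begin{tabular}{rccc}
\toprule
$n$ & Arbitrary $W$ (exact) & Historical (exact) & Binary $W$ (sufficient)\\
\midrule
10 & $n_0\le3/2$ & $n_0\le6$ & $n_0\le14$\\
100 & $n_0\le3/2$ & $n_0\le19$ & $n_0\le47$\\
1000 & $n_0\le3/2$ & $n_0\le63$ & $n_0\le150$\\
\bottomrule
\end{tabular}
\caption{Prior sample sizes for which $L$ is regular for all data.}\label{tab}
\end{table}

Valleys can occur in small networks. Take $N=6$, $n=2$ and $n_0=4$, with both observed graphs complete. Suppose that two pairs are edges in none of the historical graphs, and that each of the other thirteen is an edge in exactly two of them. Then $K=4$ and $D=3$. With $\rho=(1-2\alpha)^2$, equation \eqref{eq:L} reads
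\[
2^{30}L(\alpha)=\frac{(1+\rho)^{15}(1-\rho)^4}{(1+6\rho+\rho^2)^2}.
\]
This function equals $1$ and has derivative $-1$ at $\rho=0$, exceeds $1.5$ at $\rho=1/2$, and vanishes at $\rho=1$. An ascent method started close to $\alpha=1/2$ therefore moves toward the boundary and away from the maximizer.

\clearpage
\begin{center}{\huge\bf Appendices}\end{center}
\appendix

We call $(u_{ij},d_{ij})$ the \emph{type} of the pair $i<j$. A type has the form
\begin{equation}\label{eq:types}
(u,d)=(u,|u+m|),\qquad 0\le u\le n_0,\quad m\in\{-n,-n+2,\dots,n\}.
\end{equation}
Every such type arises, from $A_W[ij]=(1-u/n_0)/2$ and $s_{ij}=(n-m)/2$. Finitely many types can also be realized in any prescribed rational proportions. Indeed, if $Z$ is a common denominator of the proportions, then $Z$ divides $M$ when $N=2Z$.

Let $\Lambda(\theta)=\log\{2^{nM}L(\alpha)\}$; primes on $\Lambda$ and on $h_{u,d}$ below denote derivatives in $\theta$. Suppressing $\theta$ from the notation, put for $x\ge0$
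\[
g(x)=x\tanh(x\theta),\qquad f(x)=\partial_\theta g(x)=x^2\sech^2(x\theta)=q(x\theta)/\theta^2 .
\]
By \eqref{eq:L}, $\Lambda'=\sum_{i<j}h_{u_{ij},d_{ij}}$, where
\[
h_{u,d}=g(d)-g(u)-ng(1),\qquad h'_{u,d}=f(d)-f(u)-nf(1).
\]
Since $n\ge2$ and $\tanh$ is increasing, $h_{u,u+n}>0$. As $\theta\to0$,
\begin{equation}\label{eq:taylor}
h_{u,d}=(d^2-u^2-n)\theta-\tfrac13(d^4-u^4-n)\theta^3+O(\theta^5).
\end{equation}
Hence $\Lambda'(\theta)=2(D-K)\theta+O(\theta^3)$ as $\theta\to0$, while $\Lambda'(\theta)\to-2K$ as $\theta\to\infty$. Finally, we set $\nu=1$ if $n$ is odd and $\nu=2$ if $n$ is even.

\section{Regular marginal likelihoods: auxiliary results and proofs}
For $\lambda\in\mathbb R$, let $\psi=f-\lambda g$. We say that $\theta$ is \emph{certified} if, for some $\lambda$,
\begin{equation}\label{eq:cert}
\psi(1)>0\quad\text{and}\quad\psi(d)-\psi(u)<n\psi(1)\quad\text{for every type $(u,d)$ in the data}.
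\end{equation}

\begin{lemma}\label{lem:cert}
An interval of certified points contains at most one stationary point of $\Lambda$. If every $\theta>0$ is certified, then $L$ is regular and the conclusions of Corollary~\ref{cor:post} hold.
\end{lemma}
\begin{proof}
For $\gamma\ge0$, let $\Lambda_\gamma=\Lambda-\gamma\log\cosh\theta$. At a certified stationary point of $\Lambda_\gamma$,
\[
\Lambda_\gamma''=\Lambda_\gamma''-\lambda\Lambda_\gamma'
=\sum_{i<j}\{\psi(d_{ij})-\psi(u_{ij})-n\psi(1)\}-\gamma\psi(1)<0 .
\]
On an interval of certified points, $\Lambda_\gamma'$ therefore passes from positive to negative at each of its zeros, and so it has at most one.

Now let every $\theta>0$ be certified. If $2(D-K)>\gamma$ and $2K+\gamma>0$, then $\Lambda'_\gamma$ is positive near $0$ and negative near $\infty$, and its only zero is the unique maximizer. If $2(D-K)\le\gamma$, then for each $\gamma_1>\gamma$ the derivative $\Lambda'_{\gamma_1}$ is negative near $0$, hence everywhere. Letting $\gamma_1\downarrow\gamma$ gives $\Lambda'_\gamma\le0$. A zero of $\Lambda'_\gamma$ would be preceded by positive values, so there is none. In the remaining case $K=\gamma=0$, every type is of the form $(u,u+n)$, and $\Lambda'>0$.

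The choice $\gamma=0$ gives regularity. For $a=b\geq1$, the prior density of $\alpha$ is proportional to $(\cosh\theta)^{-2(a-1)}$, so the choice $\gamma=2(a-1)$ gives the statements on the posterior.
\end{proof}

The next lemma describes $\psi$ for $\lambda\ge0$. Write $\sigma(x)=f(x)/g(x)=2x/\sinh(2x\theta)$, which decreases strictly to $0$.

\begin{lemma}\label{lem:shape}
Let $0\le\lambda<\sigma(1)$, and define $X\in(1,\infty]$ by $\sigma(X)=\lambda$. Then $\psi$ is positive and log-concave on $(0,X)$ and nonpositive on $[X,\infty)$. The function $\chi(v)=\psi(\sqrt v)/v$ is strictly convex on $(0,X^2)$.
\end{lemma}
\begin{proof}
The signs follow from $\psi=g(\sigma-\lambda)$. The function $g$ is log-concave, being a product of two positive concave functions. So is $\sigma$, because $\{\log(y/\sinh y)\}''=\sinh^{-2}y-y^{-2}<0$. Since $w\mapsto\log(e^w-\lambda)$ is increasing and concave, $\sigma-\lambda$ is log-concave on $(0,X)$.

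The expansions
\[
\frac{\tanh y}{y}=\sum_{k\ge1}\frac{2}{y^2+(k-\frac12)^2\pi^2},\qquad
\frac{y}{\sinh y}=\prod_{k\ge1}\Big(1+\frac{y^2}{k^2\pi^2}\Big)^{-1}
\]
show that both functions are convex in $y^2$ with negative derivative; the second is even log-convex in $y^2$. Thus $\chi(v)=\{\tanh(\theta\sqrt v)/\sqrt v\}\{\sigma(\sqrt v)-\lambda\}$ is a product of two positive convex functions with negative derivatives, and $\chi''>0$.
\end{proof}

\begin{lemma}\label{lem:chord}
Let $R>1$.

\noindent\textup{(a)} If $\lambda=\sigma(R)$, then $\psi(1)>0$, $\psi\ge0$ on $[0,R]$, $\psi\le0$ on $[R,\infty)$, and
\[
\psi(d)<\psi(1)\,\frac{d^2(R^2-d^2)}{R^2-1},\qquad 1<d<R .
\]
If in addition $\theta\le y_*$, then $\psi(d)\le\psi(1)R^2/(R^2-1)$ for $0\le d\le1$.

\noindent\textup{(b)} If $f(R)\ge f(1)$ and $\lambda=\{f(R)-f(1)\}/\{g(R)-g(1)\}$, then $\psi(1)>0$, $\psi\ge\psi(1)$ on $[1,R]$, $\psi\le\psi(1)$ elsewhere, and
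\[
\psi(d)-\psi(1)<\psi(1)\,\frac{(d^2-1)(R^2-d^2)}{R^2},\qquad 1<d<R .
\]
\end{lemma}
\begin{proof}
(a) Here $X=R$. The first bound says that $\chi$ lies below its chord on $[1,R^2]$, where $\chi(1)=\psi(1)$ and $\chi(R^2)=0$. For the second, let $S(v)=1/\sigma(\sqrt v)$, a power series in $v$ with positive coefficients. Then $\psi(x)=f(x)\{S(R^2)-S(x^2)\}/S(R^2)$. For $d\le1$, convexity of $S$ gives
\[
\frac{S(R^2)-S(d^2)}{S(R^2)-S(1)}\le\frac{R^2-d^2}{R^2-1},
\]
and $f(d)\le f(1)$ because $q$ increases on $[0,y_*]$.

(b) We have $\lambda\ge0$ and $\psi(R)=\psi(1)$. The inequality $\lambda<\sigma(R)$ is equivalent to $\sigma(R)<\sigma(1)$, so $R<X$. The comparisons with $\psi(1)$ follow from log-concavity. The chord of $\chi$ on $[1,R^2]$ is $\psi(1)(R^2+1-v)/R^2$. The bound follows, since $d^2(R^2+1-d^2)-R^2=(d^2-1)(R^2-d^2)$.
\end{proof}

Large values of $\theta$ are handled with $\lambda\le0$.

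\begin{lemma}\label{lem:large}
Under \textup{(C2)}, every $\theta$ that is not certified satisfies
\begin{equation}\label{eq:small}
\tanh^2\theta<\frac1n\qquad\text{and}\qquad\theta^2<\frac{0.44}{n-0.7}.
\end{equation}
\end{lemma}
\begin{proof}
First let $\theta\ge y_*$, and write $t=\tanh\theta>5/6$ and $s=\sech\theta$. Take $\lambda=-\eta$, where $\eta=1/2$ if no $u_{ij}$ lies in $(0,1/2)$ and $\eta=s/2$ otherwise. Then $\psi(1)>0$, and we must show that
\[
E=f(d)-f(u)-ns^2+\eta\{g(d)-g(u)-nt\}
\]
is negative for each type in the data.

Suppose that $d\ge1$. Then $f(d)\le f(1)=s^2$ and $g(d)\le u+n$. Put $\beta=u\{1-\tanh(u\theta)\}$, so that $f(u)\ge\beta u\ge\beta^2$. Since $\eta n(1-t)=\eta ns^2/(1+t)\le ns^2/3$ and $n\ge2$,
\[
E\le-(n-1)s^2+\tfrac13ns^2+\eta\beta-f(u)\le-\tfrac13s^2+\eta\beta-f(u).
\]
If $\eta=1/2$, then $u=0$ or $u\ge1/2$, and $\eta\beta\le f(u)$. If $\eta=s/2$, then $\eta\beta-f(u)\le\eta\beta-\beta^2\le s^2/16$. In both cases $E<0$.

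Suppose that $d<1$. Then $g(d)\le t$, so $E\le f(d)-2s^2-\eta t$. If $\eta=1/2$, then $f(d)\le q_*/y_*^2<1/3<t/2$, and $E<0$. If $\eta=s/2$, then (C2) gives $d=u$ or $d\ge1/2$. For $d=u$ we have $E=-n\psi(1)<0$. For $1/2\le d<1$, the inequality $\sinh(d\theta)\ge2d\sinh(\theta/2)$ yields
\[
\cosh^2(d\theta)\ge1+2d^2(\cosh\theta-1)\ge d^2(2\cosh\theta-1).
\]
Hence $f(d)\le s/(2-s)\le s(1+s)/2$. As $t\ge1-s$, we obtain $E\le-s^2<0$.

Now let $\theta<y_*$. If $nq(\theta)>q_*$, then $f(d)\le q_*/\theta^2<nf(1)$, and $\lambda=0$ certifies $\theta$. Otherwise $q(\theta)\le q_*/n$. The ratio $q(\theta)/\tanh^2\theta=\theta^2/\sinh^2\theta$ is decreasing and equals $q_*y_*^2$ at $y_*$. Therefore $\tanh^2\theta\le1/(ny_*^2)<0.7/n$, and $\theta^2=q(\theta)/(1-\tanh^2\theta)<0.44/(n-0.7)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Assume (C1), let $\theta\le y_*$, and apply Lemma~\ref{lem:chord}(a) with $R^2=4n-2$. Every type has $\psi(u)\ge0$. Moreover $\psi(d)<n\psi(1)$ for all $d\ge0$, because
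\[
\frac{R^2}{R^2-1}<2\le n
\qquad\text{and}\qquad
\frac{d^2(R^2-d^2)}{R^2-1}\le\frac{R^4}{4(R^2-1)}=\frac{(2n-1)^2}{4n-3}\le n .
\]
So every $\theta$ with $\tanh\theta\le1/y_*$ is certified. Under (C2), Lemma~\ref{lem:large} certifies every $\theta$ with $\tanh\theta\ge n^{-1/2}$. Since $n^{-1/2}<1/y_*$, the two ranges cover $(0,\infty)$. All three claims follow from Lemma~\ref{lem:cert}.
\end{proof}

The proofs of the three parts (a) below also show that every $\theta>0$ is certified. Corollary~\ref{cor:post} then follows from Lemma~\ref{lem:cert}.

\section{Arbitrary priors: proofs}
\begin{proof}[Proof of Proposition~\ref{prop:arbitrary}]
Note that $\kappa_n=\nu-1/2$.

\medskip\noindent(a) Condition (C1) holds because $\kappa_n^2<6$. In \eqref{eq:types}, either $m=0$ and $d=u$, or $|m|\ge\nu$ and $d\ge\nu-n_0\ge1/2$. So (C2) holds, and Proposition~\ref{prop:general} applies.

\medskip\noindent(b) The interval $I=(\max\{0,\nu-n_0\},1/2)$ is nonempty. For $x\in I$, both $(x,x+n)$ and $(\nu-x,x)$ are types. We have $g(x)=x-2xe^{-2x\theta}+O(e^{-4x\theta})$ and $x<1/2<\nu-x$. Hence, as $\theta\to\infty$,
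\begin{equation}\label{eq:exp1}
h_{x,x+n}=2xe^{-2x\theta}\{1+o(1)\},\qquad
h_{\nu-x,x}=-(n+\nu-2x)-2xe^{-2x\theta}\{1+o(1)\}.
\end{equation}
For large $T$ put $\varepsilon=e^{-T}$, and let $h_+=h_{\varepsilon,\varepsilon+n}>0$. For fixed $\tau$, as $T\to\infty$,
\begin{equation}\label{eq:exp2}
h_+(T+\tau)=\varepsilon+O(\varepsilon^2T+e^{-2T})=\varepsilon\{1+O(Te^{-T})\}.
\end{equation}

\emph{Many local maximizers.} Fix $x_1<\dots<x_{2k}$ in $I$. By invertibility of Vandermonde matrices, there are real $a_1,\dots,a_{2k}$ with
\[
\sum_{i=1}^{2k}a_ie^{-2x_il}=(-1)^{l-1},\qquad l=1,\dots,2k .
\]
Give weight $w_i=|a_i|e^{2x_iT}/(2x_i)$ to the type $(x_i,x_i+n)$ if $a_i\ge0$, and to the type $(\nu-x_i,x_i)$ if $a_i<0$. Give weight $B/\varepsilon$ to the type $(\varepsilon,\varepsilon+n)$, where $B=\sum_{i:\,a_i<0}w_i(n+\nu-2x_i)$. Since $2x_{2k}<1$, we have $BTe^{-T}\to0$. By \eqref{eq:exp1} and \eqref{eq:exp2}, the weighted sum of the functions $h_{u,d}$ at $\theta=T+l$ converges to $(-1)^{l-1}$. Fix $T$ so large that these $2k$ values have the signs of their limits, and replace the weights by nearby rationals. For the resulting prior and data, $\Lambda$ has a local maximizer in each interval $(T+2i-1,T+2i)$, $i=1,\dots,k$.

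\emph{Two global maximizers.} For $p\ge0$ and $x\in I$, let
\[
H_{p,x}=p\,h_++h_{\nu-x,x}=h_+\,(p-Q_x),\qquad Q_x=-h_{\nu-x,x}/h_+ .
\]
We have $-h_{\nu-x,x}\ge n\tanh\theta$ and $h_+\le\varepsilon+n(1-\tanh\theta)$. For large $T$ this gives $Q_x>4$ on $[T,\infty)$, for all $x\in I$. On the other hand, \eqref{eq:taylor} gives $Q_x(0^+)\le(4+n)/(n^2-n)\le3$.

Fix $x_0\in I$. By \eqref{eq:exp1} and \eqref{eq:exp2}, for $\tau\in\{0,1\}$,
\[
\varepsilon\,Q_{x_0}(T+\tau)=n+\nu-2x_0+2x_0e^{-2x_0(T+\tau)}+o(e^{-2x_0T}).
\]
We may therefore fix $T$ so large that also $Q_{x_0}(T)>Q_{x_0}(T+1)$. There are then $\theta_0>T$ and an interval $J=[x_-,x_+]\subset I$, with $x_-<x_0<x_+$, such that $Q_x'(\theta_0)<0$ for all $x\in J$.

For $x\in J$, put $F_{p,x}(\theta)=\int_{\theta_0}^\theta H_{p,x}$ and
\[
\Delta(p,x)=\max_{\theta\ge\theta_0}F_{p,x}(\theta)-\max_{0\le\theta\le\theta_0}F_{p,x}(\theta).
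\]
Since $H_{p,x}\le ph_+-n\tanh\theta$ and $h_+\to0$ as $\theta\to\infty$, the first maximum is attained in a compact set, locally uniformly in $(p,x)$. So $\Delta$ is continuous. Both maxima are nonnegative. At least one is positive, because $H_{p,x}(\theta_0)=0$ implies $H'_{p,x}(\theta_0)>0$, so that $\theta_0$ is never a local maximizer.

For each $\theta>0$, $H_{p,x}(\theta)$ is strictly increasing in $x$. When $x$ increases, the first maximum thus does not decrease and the second does not increase, and whichever of them was positive changes strictly. Hence $\Delta$ is strictly increasing in $x$.

We have $\Delta(0,x_0)<0$, since $H_{0,x_0}<0$. For large $p$ we have $\Delta(p,x_0)>0$, since $Q_{x_0}$ is bounded on $(0,\theta_0]$. Choose $p_0>0$ with $\Delta(p_0,x_0)=0$. The inequalities $\Delta(p,x_-)<0<\Delta(p,x_+)$ hold at $p=p_0$, hence at some rational $p>0$. For this $p$, choose $x\in J$ with $\Delta(p,x)=0$. The two maxima are then equal and positive, so $F_{p,x}$ has global maximizers $\theta_1<\theta_0<\theta_2$. Stationarity at $\theta_2$ gives $p=Q_x(\theta_2)>4>Q_x(0^+)$. Thus $H_{p,x}>0$ near $0$, and $\theta_1>0$. It remains to realize the types $(\varepsilon,\varepsilon+n)$ and $(\nu-x,x)$ in the ratio $p:1$, which makes $\Lambda'$ a positive multiple of $H_{p,x}$.
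\end{proof}

\section{Historical priors: proofs}
Under a historical prior, the attainable types are those in \eqref{eq:types} with $u\in\{u_0,u_0+2,\dots,n_0\}$. In particular, $d$ is an integer with the parity of $n+n_0$, and (C2) holds.

\begin{lemma}\label{lem:arith}
If \eqref{eq:crit} holds, then $n_0^2\le4n+9$.
\end{lemma}
\begin{proof}
We may assume that $n_0\ge4$. With $\xi=\{(n_0^2+u_0)/2\}^{1/2}$,
\[
(d^2-u_0)(n_0^2-d^2)=\tfrac14(n_0^2-u_0)^2-(d^2-\xi^2)^2 .
\]
Let $d_1$ be the largest integer not exceeding $\xi$ with the parity of $n+n_0$. Either $\xi^2-d_1^2\le2\xi$, or else $d_1<\xi-1$ and
\[
0<(d_1+2)^2-\xi^2=4(d_1+1)-(\xi^2-d_1^2)<2\xi .
\]
So some $d$ of the required parity has $(d^2-\xi^2)^2\le4\xi^2$, and \eqref{eq:crit} gives $(n_0^2-u_0)^2-8(n_0^2+u_0)\le4n\,n_0^2$. For even $n_0$ this is $n_0^2\le4n+8$. For odd $n_0$ it gives $n_0^2<4n+11$, and the claim follows from $n_0^2\equiv1\pmod4$.
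\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:historical}]
(a) If $n_0=1$, Proposition~\ref{prop:general} applies. Otherwise put $R=n_0$ and fix $\theta>0$.

Let $R$ be even, and choose $\lambda$ as in Lemma~\ref{lem:chord}(a). Then $\psi(u)\ge0$, and it suffices to show that $\psi(d)<n\psi(1)$. This is clear for $d\in\{0,1\}$ and for $d\ge R$. For $1<d<R$ it follows from the lemma and \eqref{eq:crit}.

Let $R\ge3$ be odd, so that $1\le u\le R$. If $f(R)\ge f(1)$, Lemma~\ref{lem:chord}(b) and \eqref{eq:crit} give \eqref{eq:cert}. By Lemma~\ref{lem:large}, it is now enough to check that \eqref{eq:small} implies $f(R)\ge f(1)$, that is, $\cosh(R\theta)\le R\cosh\theta$. For $R=3$, we have $(R\theta)^2<9\cdot0.44/1.3<1.75^2$, and $\cosh1.75<3$. For $R\ge5$, Lemma~\ref{lem:arith} gives $n\ge4$ and
\[
(R\theta)^2<\frac{0.44\,(4n+9)}{n-0.7}\le\frac{0.44\cdot25}{3.3}<4,
\]
and $\cosh2<5$. Hence every $\theta$ is certified, and Lemma~\ref{lem:cert} applies.

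\medskip\noindent(b) Let $R\le n_0$ be the smallest positive integer with the parity of $n_0$ such that \eqref{eq:crit} fails with $R$ in place of $n_0$. Choose $d\equiv n+n_0\pmod2$ with
\[
\omega=(d^2-u_0)(R^2-d^2)-n(R^2+u_0-1)>0 .
\]
Necessarily $u_0<d<R$. We first check that $(u_0,d)$ and $(R,d)$ are types. Evaluate the expression defining $\omega$ at $u_0+n$ and $u_0+n+\nu$ in place of $d$ and $R$; these integers have the required parities. After division by $n$, the result is
\[
n^2-n,\qquad 3n^2-3,\qquad(n+1)(n+2),\qquad4(n+2)^2-(n+3)^2
\]
for $(u_0,\nu)=(0,1),(0,2),(1,1),(1,2)$, respectively. All four are positive, so $R\le u_0+n+\nu$ by minimality. The positive integers $d-u_0$ and $R-d$ are therefore smaller than $n+2$. They have the parity of $n$, so both are at most $n$, as required.

Let $A_u=d^2-u^2-n$, $B_u=d^4-u^4-n$ and $\mu=R^2+u_0$. For both $u=u_0$ and $u=R$,
\[
\mu A_u-B_u=(d^2-u^2)(\mu-d^2-u^2)-n(\mu-1)=\omega .
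\]
Clearly $A_R<0$. Also $A_{u_0}>0$, because $\omega>0$ and $R^2+u_0-1\ge R^2-d^2$. Give weight $w_1=-A_R$ to $(u_0,d)$ and weight $w_2=A_{u_0}$ to $(R,d)$. By \eqref{eq:taylor},
\[
w_1h_{u_0,d}+w_2h_{R,d}=\tfrac13(w_1+w_2)\,\omega\,\theta^3+O(\theta^5).
\]
The integral of this function over $(0,\theta_1)$ is positive for some $\theta_1>0$. It remains positive after a small rational increase of $w_2$, which makes the coefficient of $\theta$ negative. For the corresponding prior and data, $D<K$ and $\Lambda$ decreases near $0$, while $\Lambda(\theta_1)>\Lambda(0)$. So $L$ has a valley. Finally $K>0$, so $\Lambda\to-\infty$ as $\theta\to\infty$, and the maximum is attained at some $\theta\in(0,\infty)$.

\medskip\noindent(c) If $n_0^2\le4n-2$, then $L$ is always regular by Proposition~\ref{prop:general}, so \eqref{eq:crit} holds by part (b). The other claim is Lemma~\ref{lem:arith}.
\end{proof}

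\section{Priors of constant strength: proofs}
\begin{proof}[Proof of Proposition~\ref{prop:constant}]
(a) Condition (C2) holds: its first alternative applies if $u\ge1/2$, and its second applies if $u<1/2$, by \eqref{eq:types}. If $u\le1$, then (C1) also holds and Proposition~\ref{prop:general} applies. Let $u>1$. By Lemma~\ref{lem:large}, we only need to certify the points $\theta$ with $\tanh^2\theta<1/n$.

If $u\theta>y_*$, take $\lambda=0$. For every $d$, the definition of $c_*$ gives
\[
f(d)-f(u)\le\frac{q_*-q(u\theta)}{\theta^2}\le\frac{u^2}{c_*^2}\le n-1<n\sech^2\theta=nf(1).
\]
If $u\theta\le y_*$, take $\lambda=\partial_xf(u)/\partial_xg(u)\ge0$. Since $\partial_xf=\sigma\,\partial_xg+g\,\partial_x\sigma$ and $\partial_x\sigma<0$, we have $\lambda<\sigma(u)$. In the notation of Lemma~\ref{lem:shape}, this means that $1<u<X$. Thus $\psi(1)>0$, and $u$ is a stationary point of $\psi$ in the interval where $\psi$ is log-concave. Hence $\psi(d)\le\psi(u)$ for all $d$, and \eqref{eq:cert} holds.

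\medskip\noindent(b) Let $W$ be the empty graph, so that $u=n_0$ on all pairs. It suffices to find $\theta$ and two types $(u,d_+)$ and $(u,d_-)$ such that the functions $h_\pm=h_{u,d_\pm}$ satisfy, at $\theta$,
\begin{equation}\label{eq:det}
h_+>0>h_-\qquad\text{and}\qquad h_+h_-'-h_-h_+'>0 .
\end{equation}
Indeed, the combination of $h_+$ and $h_-$ with weights $-h_-(\theta)$ and $h_+(\theta)$ then vanishes at $\theta$ with positive derivative. It is negative at some point and positive at a later one. This persists for nearby rational weights, and produces a valley.

Suppose that the claim is false. Then \eqref{eq:det} has no solution along some sequence with $n\to\infty$ and $u\ge c\sqrt n$. After passing to a subsequence, either $u/n\to0$ or $u/n$ is bounded away from $0$. In each case we take $\theta=y/u$ for a suitable fixed $y$. With $z(y)=y\tanh y$,
\[
\theta h_\pm=z(d_\pm\theta)-z(y)-nz(\theta),\qquad
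\theta^2h'_\pm=q(d_\pm\theta)-q(y)-nq(\theta),
\]
and both $z(\theta)$ and $q(\theta)$ lie in $[0,\theta^2]$.

\emph{Case $u/n\to0$.} As $c>c_*$, we can choose $y>y_*$ with $q_*-q(y)>y^2/c^2$. Then $\theta\to0$, $n\theta\to\infty$ and $n\theta^2\le y^2/c^2$. Take $d_+=u+n$. Take $d_-=u+m$, where $m$ is an integer with the parity of $n$ that is closest to $y_*/\theta-u$. Eventually $|m|\le u+1\le n$, and $d_-\theta\to y_*$. Then $\theta h_+\to\infty$, and $\theta^2h_+'$ is bounded. Also $\theta h_-$ is bounded and eventually negative, and
\[
\liminf\theta^2h'_-\ge q_*-q(y)-y^2/c^2>0 .
\]
So \eqref{eq:det} holds eventually, a contradiction.

\emph{Case $u/n$ bounded away from $0$.} The ratio $q'/z'$ is negative on $(y_*,\infty)$ and tends to $0$ at infinity. We can therefore choose $y$ with $z'(y)q''(y)-z''(y)q'(y)>0$. Take $d_\pm=u\pm m$, where $m\sim n^{3/4}$ has the parity of $n$, and put $\delta=m\theta$. Then $\delta\to0$ and $n\theta^2=o(\delta^2)$. Evaluating all derivatives at $y$,
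\[
\theta h_\pm=\pm z'\delta+\tfrac12z''\delta^2+o(\delta^2),\qquad
\theta^2h'_\pm=\pm q'\delta+\tfrac12q''\delta^2+o(\delta^2).
\]
Hence $h_+>0>h_-$ eventually, and
\[
\theta^3(h_+h_-'-h_-h_+')=(z'q''-z''q')\,\delta^3+o(\delta^3).
\]
Again \eqref{eq:det} holds eventually, a contradiction.
\end{proof}

\end{document}
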